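\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Undecidability of linear inequalities for the relative operator entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Bounds on the relative operator entropy of two operators can be checked on scalars. We show that no algorithm decides whether a linear inequality between relative operator entropies holds in all dimensions, when the arguments are positive integer combinations of five positive operators. The size of the smallest matrix counterexample has no computable bound. For the Tsallis relative operator entropy $T_r$ and five or more operators, the problem is decidable exactly when $r$ is a nonzero integer. It follows that inequalities built from sums and nested geometric means are undecidable for three operators. In contrast, if $-1<r<2$ and each argument is a single operator, then every valid linear inequality is a sum of two-operator bounds.

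\vspace{3mm}

\section{Introduction}
For a continuous real function $f$ on $(0,\infty)$ and invertible positive operators $A$ and $B$ on a complex Hilbert space, put
$$
P_f(A|B)\equiv A^{1/2}f\left(A^{-1/2}BA^{-1/2}\right)A^{1/2}.
$$
The choice $f=\log$ gives the relative operator entropy $S(A|B)$ of Fujii and Kamei \cite{FK}. For density matrices, $D_{BS}(\rho\|\sigma)\equiv-\Tr S(\rho|\sigma)$ is the relative entropy of Belavkin and Staszewski \cite{BS}. The choice $f(x)=\ln_r x\equiv\frac{x^r-1}{r}$ gives the Tsallis relative operator entropy \cite{YKF}
$$
T_r(A|B)\equiv\frac{A\natural_rB-A}{r},\qquad A\natural_rB\equiv P_{x^r}(A|B).
$$
We use this formula for all real $r\neq0$ and set $T_0\equiv S$. The geometric mean $A\natural_{1/2}B$ is written $A\sharp B$.

Furuta's bounds on $S(A|B)$ \cite{Furuta} were extended to $T_r(A|B)$ by Furuichi, Yanagi and Kuriyama \cite{FYK} and by Zou \cite{Zou}. Furuichi then determined how these bounds are ordered. The following is a part of his result.

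\begin{The} {\bf (\cite{Furuichi})}
If $0<a\leq1$, $0<r\leq1$, and $A,B$ are invertible positive operators, then
$$
S(A|B)\leq T_r(A|B)\leq(\ln_ra-a^r)A+a^{r-1}B\leq\frac1aB-A-\left(\ln_r\frac1a\right)A\natural_rB.
$$
\end{The}

For two operators the method behind such results is complete, since $P_f\leq P_g$ holds for all pairs exactly when $f\leq g$. Other basic inequalities involve more operators. One example is the superadditivity
$$
S(A_1+A_2|A_3+A_4)\geq S(A_1|A_3)+S(A_2|A_4).
$$
It is natural to ask for a method which settles all inequalities of this kind. One might hope to derive them from scalar inequalities and a few principles such as concavity, or to test them on matrices of a known size.

To make the question precise, we call
\begin{equation}\label{lin}
\sum_{j=1}^N\varepsilon_jP_f(X_j|Y_j)\geq0,\qquad \varepsilon_j=\pm1,
\end{equation}
a {\it linear inequality for $P_f$ in $n$ operators} if each $X_j$ and $Y_j$ is a nonzero linear combination of $A_1,\dots,A_n$ with nonnegative integer coefficients. It is {\it valid} if it holds for all invertible positive $A_1,\dots,A_n$ on every Hilbert space. By homogeneity, rational coefficients give nothing more. The arguments contain no products, inverses or further entropies.

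In this paper we prove that validity is undecidable for $S$ in five operators, and we determine the values of $r$ for which the same is true of $T_r$ (Theorem \ref{main}). We deduce the corresponding results for $D_{BS}$ of mixtures of five states, and for sums and nested geometric means of three operators. We also show that, for $-1<r<2$, the scalar method is complete for any number of operators if each argument is a single operator (Theorem \ref{pair}).

Several earlier results are related. Positivity of noncommutative rational functions on domains given by linear matrix inequalities has finite certificates \cite{HKM,Pascoe,Volcic}, and the decidable case of Theorem \ref{main} is a standard compression argument from that subject. Ibinson, Linden and Winter \cite{ILW} found all linear inequalities for the Umegaki relative entropies of two states restricted to subsystems. On the negative side, conditional linear inequalities for the Shannon entropy are undecidable \cite{Li}, and this was recently extended to unconditional ones \cite{Bag}. Closest to our work, Mehta, Slofstra and Zhao \cite{MSZ} proved that positivity is undecidable in tensor products of free algebras. We follow their general plan of bounding a target by the errors in relations which simulate a machine. In (\ref{lin}), however, there are no products with which to write such relations. We obtain them from the gap in joint concavity, as functional equations on an interval, and the machine runs on the Fourier coefficients of the unknown functions.

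\section{Main results}
\begin{The}\label{main}
Let $r\in\mathbb R$ and $n\geq5$. The validity of linear inequalities for $T_r$ in $n$ operators is decidable if and only if $r$ is a nonzero integer. In particular, it is undecidable for the relative operator entropy $S$.
\end{The}

We shall prove a more precise statement. By L\"owner's theorem (see \cite[Theorem 4]{FSP} for this form), an operator monotone function on $(0,\infty)$ can be written as
\begin{equation}\label{low}
f(x)=f(1)+\int_{[0,1]}\frac{x-1}{1+t(x-1)}\,d\mu(t)
\end{equation}
with a finite positive measure $\mu$. We call $f$ {\it admissible} if $\mu$ dominates a positive multiple of Lebesgue measure on some nondegenerate interval. For $\log x$, $\mu$ is Lebesgue measure. For $(x+c)^\sigma$ with $c\geq0$ and $0<\sigma<1$, the usual integral formula for fractional powers gives
\begin{equation}\label{dens}
d\mu(t)=\frac{\sin\pi\sigma}{\pi}\left(\frac1t-1-c\right)_+^{\sigma}dt.
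\end{equation}
Hence $\log x$, $\sqrt x$ and $\ln_rx$ with $0<r<1$ are admissible.

\begin{The}\label{family}
Let $f$ be admissible, or let $f=\ln_r$ with $r\in\mathbb R\setminus\mathbb Z$. Let $K$ be a recursively enumerable set of nonnegative integers. There are finitely many signs $\varepsilon_j$ and integer linear forms $X_j',X_j'',Y_j',Y_j''$ in $A_1,\dots,A_5$ such that all arguments in
\begin{equation}\label{fam}
\sum_{j=1}^N\varepsilon_jP_f\left(mX_j'+X_j''\,\middle|\,mY_j'+Y_j''\right)\geq0
\end{equation}
have positive coefficients for $m\geq1$, and the following hold for $m=2^k$, $k=0,1,2,\dots$.
\begin{itemize}
\item[(i)] If $k\notin K$, then (\ref{fam}) is valid.
\item[(ii)] If $k\in K$, then (\ref{fam}) fails for some real symmetric matrices $A_1,\dots,A_5$, which can be taken arbitrarily close to the identity in operator norm.
\end{itemize}
\end{The}

The proof needs three lemmas. Fix an admissible $f$, and choose rational numbers $t_0,\ell>0$ such that $\mu$ dominates a positive multiple of Lebesgue measure on $[t_0,t_0+\ell]\subset(0,1)$. The map $t\mapsto\tau=(t-t_0)/\ell$ sends $[0,1]$ onto an interval $J=[\tau_-,\tau_+]\supset[0,1]$ with rational endpoints. Let $\nu$ be the image of $\ell^{-2}t\,d\mu(t)$. It is a finite measure on $J$, and $d\nu\geq c_0\,d\tau$ on $[0,1]$ for some $c_0>0$.

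For affine functions $M(\tau)$ and $E(\tau)$ with self-adjoint values and slopes $M'$ and $E'$, we write
$$
[M]\equiv P_f\left(M(\tau_-)|M(\tau_+)\right),\qquad\Gamma(M,E)\equiv2[M]-[M+E]-[M-E].
$$
The first lemma evaluates this concavity gap. It uses the completion of squares which underlies the convexity theorem of Lieb and Ruskai \cite{LR}.

\begin{Lem}\label{gap}
Suppose that $\|M(\tau)-I\|+\|E(\tau)\|\leq1/2$ on $J$. For a vector $v$, put
\begin{equation}\label{res}
e(\tau)\equiv E'v-E(\tau)M(\tau)^{-1}M'v.
\end{equation}
Then
$$
\int_J\|e\|^2d\nu\leq\langle\Gamma(M,E)v,v\rangle\leq4\int_J\|e\|^2d\nu.
$$
\end{Lem}
{\it Proof:}
With $Z=Y-X$, formula (\ref{low}) gives
$$
P_f(X|Y)=f(1)X+\int\left\{Z-tZ(X+tZ)^{-1}Z\right\}d\mu(t).
$$
So $[M]$ equals $-\int_JM'M(\tau)^{-1}M'\,d\nu(\tau)$ plus terms linear in $M$, and the linear terms cancel in $\Gamma$. Fix $\tau$ and put $u=M^{-1}M'v$. Then $(M'\pm E')v=(M\pm E)u\pm e$, and therefore
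$$
\left\langle(M\pm E)^{-1}(M'\pm E')v,(M'\pm E')v\right\rangle
=\langle(M\pm E)u,u\rangle\pm2\operatorname{Re}\langle u,e\rangle+\left\langle(M\pm E)^{-1}e,e\right\rangle.
$$
We add these two identities, subtract $2\langle M^{-1}M'v,M'v\rangle=2\langle Mu,u\rangle$, and integrate. This yields
$$
\langle\Gamma(M,E)v,v\rangle=\int_J\left\langle\left\{(M+E)^{-1}+(M-E)^{-1}\right\}e,e\right\rangle d\nu.
$$
The lemma follows from $\frac12I\leq M\pm E\leq\frac32I$.

\hfill\qed

We next fix a register machine, with its registers coded as the exponents of finitely many primes as in Minsky \cite[Chapters 11 and 14]{Minsky}. Let $\mathcal P$ be the set of these primes, with $2$ coding the first register, and let $p_*$ be their product. The states are $0,\dots,h$, where $0$ is initial and $h\geq1$ is the halting state. A configuration is a pair $(q,n)$ of a state and a positive integer. Each state $q<h$ has one instruction, of one of the following forms, with $p\in\mathcal P$ and states $q',q''$ depending on $q$:
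\begin{itemize}
\item {\it multiply}: $(q,n)\to(q',pn)$;
\item {\it divide}: $(q,n)\to(q',n/p)$ if $p\mid n$, and $(q,n)\to(q'',n)$ otherwise.
\end{itemize}
Such machines can recognize every recursively enumerable set. Ours first checks that all registers except the first are empty, and loops forever if they are not. It then copies the first register and runs a recognizer for $K$ on the copy. If the recognizer stops, it empties all registers except the first and halts. Consequently, for $m=2^k$:
\begin{itemize}
\item[(M1)] If $k\notin K$, the run from $(0,m)$ is infinite.
\item[(M2)] If $k\in K$, the run from $(0,n)$ ends at $(h,m)$ if and only if $n=m$.
\end{itemize}

Put $\lambda=4h$ and $\Pi_pF(t)\equiv\frac1p\sum_{l=0}^{p-1}F(t+l/p)$. On $1$-periodic functions, $\Pi_p$ is the projection onto the frequencies divisible by $p$. For $1$-periodic functions $F_0,\dots,F_h$, define
\begin{align*}
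G_q(t)&\equiv\lambda F_q(pt)-\Pi_pF_{q'}(t)&&\text{if $q$ multiplies},\\
G_q(t)&\equiv\lambda F_q(t)-F_{q'}(pt)-F_{q''}(t)+\Pi_pF_{q''}(t)&&\text{if $q$ divides},\\
H_p(t)&\equiv\sum_{l=0}^{p-1}F_0\left(t+\frac{l}{pm}\right)&&\text{for }p\in\mathcal P.
\end{align*}
We write $\|\cdot\|_2$ for the $L^2$ norm on $[0,1]$. From now on, constants $C$ and the constants in $O(\cdot)$ depend only on $f$ and the machine. In particular, they do not depend on $m$ or on the Hilbert space.

\begin{Lem}\label{machine}
Let $m=2^k$.
\begin{itemize}
\item[(i)] Let $k\notin K$. If $F_0,\dots,F_h$ are $1$-periodic $L^2$ functions with values in a Hilbert space, and all $\|G_q\|_2$ and $\|H_p\|_2$ are at most $\delta$, then $\|F_0\|_2\leq Cm\delta$.
\item[(ii)] Let $k\in K$, and let $\psi$ be a continuous real function on a compact interval of length less than $1/p_*$. There are continuous real $1$-periodic functions $F_0,\dots,F_h$ such that all $G_q$ and $H_p$ vanish, and $F_0(t/m)=\psi(t)$ on that interval.
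\end{itemize}
\end{Lem}
{\it Proof:}
(i) Let $(q_l,n_l)_{l\geq0}$ be the run from $(0,m)$, and let $\Omega$ be the set of integers coprime to $p_*$. Consider the square summable families of Fourier coefficients
$$
z_l\equiv\left(\widehat F_{q_l}(n_l\omega)\right)_{\omega\in\Omega}.
$$
The entry of $\lambda z_l-z_{l+1}$ at $\omega$ is $\widehat G_{q_l}(pn_l\omega)$ if $q_l$ multiplies. It is $\widehat G_{q_l}(n_l\omega)$ if $q_l$ divides, because $p\mid n_l\omega$ exactly when $p\mid n_l$. Parseval's identity gives $\|\lambda z_l-z_{l+1}\|\leq\delta$ and $\|z_l\|\leq\max_q\|F_q\|_2$. As the run is infinite, we obtain $\|z_0\|\leq\sum_{l\geq1}\lambda^{-l}\delta\leq\delta$.

It remains to treat the frequencies $n\notin m\Omega$. If $n$ is not an odd multiple of $m$, then
$$
\|\widehat H_2(n)\|=\left|1+e^{\pi in/m}\right|\,\|\widehat F_0(n)\|\geq\frac2m\|\widehat F_0(n)\|.
$$
Otherwise some $p\in\mathcal P$ divides $n/m$, and $\widehat H_p(n)=p\widehat F_0(n)$. Hence $\|F_0\|_2^2\leq\delta^2+m^2|\mathcal P|\delta^2$.

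(ii) Extend $\psi$ to a continuous function on $\mathbb R/\mathbb Z$ supported in an arc of length less than $1/p_*$, and put
$$
\varphi\equiv\Big(\prod_{p\in\mathcal P}\frac{1-\Pi_p}{1-1/p}\Big)\psi.
$$
Then $\Pi_p\varphi=0$ for all $p\in\mathcal P$. Moreover $\varphi-\psi$ is a combination of the translates of $\psi$ by $l/p_*$ with $0<l<p_*$, so $\varphi=\psi$ on the given interval. The function $\varphi_n(t)\equiv\varphi(nt)$ satisfies $\Pi_p\varphi_n=\varphi_n$ if $p\mid n$, and $\Pi_p\varphi_n=0$ otherwise.

Put $c(q,n)=\lambda^{-l}$ if the run from $(q,n)$ ends at $(h,m)$ after $l$ steps, and $c(q,n)=0$ if it does not end there. A configuration has at most $2h$ immediate predecessors, so $\sum c(q,n)\leq\sum_l(2h/\lambda)^l=2$. Thus $F_q\equiv\sum_nc(q,n)\varphi_n$ is continuous. For $q<h$, the number $\lambda c(q,n)$ is the value of $c$ at the successor of $(q,n)$, and this gives $G_q=0$. By (M2), $F_0=c(0,m)\varphi_m$ with $c(0,m)>0$, and this gives $H_p=0$. Finally we divide all $F_q$ by $c(0,m)$.

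\hfill\qed

The third lemma puts this system into a form which matches (\ref{res}). To real affine functions $w,s_1,s_2,s_3$ of $\tau$, we associate the expression
\begin{equation}\label{web}
D(\tau)\equiv w'g-w(\tau)\sum_{i=1}^3s_i'\,\Phi_i(s_i(\tau))
\end{equation}
in an unknown vector $g$ and three unknown functions $\Phi_1,\Phi_2,\Phi_3$.

\begin{Lem}\label{three}
There are an integer $R$ and a finite list of expressions (\ref{web}) with the following properties. Every coefficient of $w$ and $s_i$ has the form $\alpha+\beta/m$ with fixed rational $\alpha,\beta$, and $|s_i|\leq R$ on $J$ for all $m\geq1$. For $m=2^k$:
\begin{itemize}
\item[(i)] If $k\notin K$, then $\|g\|^2\leq Cm\sum_D\|D\|_2^2$ for every Hilbert space $\mathcal H$, every $g\in\mathcal H$ and all continuous $\Phi_i:[-R,R]\to\mathcal H$.
\item[(ii)] If $k\in K$, there is a continuous real function $\Phi$ such that all $D$ vanish on $J$ for $g=1$ and $\Phi_1=\Phi_2=\Phi_3=\Phi$.
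\end{itemize}
\end{Lem}
{\it Proof:}
Each of $p_*G_q$ and $H_p$ is a sum, with repetitions allowed, of terms
\begin{equation}\label{term}
\varepsilon pF_j(p\tau+b),\qquad\varepsilon=\pm1,\quad p\in\mathcal P\cup\{1\},
\end{equation}
where $b\in[0,1)$ has the form $\alpha+\beta/m$. For each such sum $U_1+\dots+U_L$, introduce new unknown functions $V_1,\dots,V_L$, and replace the sum by the expressions
$$
V_1-U_1,\qquad V_l-V_{l-1}-U_l\quad(2\leq l\leq L),\qquad V_L.
$$
The old expression is a signed sum of the new ones, and each continuous periodic solution of the old system extends to one of the new system. Call the new system $\Sigma$, and name all its unknowns $F_0,\dots,F_{h'}$. Each expression of $\Sigma$ has at most three terms (\ref{term}). We also use the periodicity expressions
\begin{equation}\label{per}
F_j(\tau+l)-F_j(\tau),\qquad0\leq j\leq h',\quad l=1,\dots,p_*.
\end{equation}

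Choose an integer $b_0$ such that $|p\tau+b|\leq b_0$ whenever $\tau\in J$ and $0\leq p,b\leq p_*$. Put $d_j=3b_0(j+1)$ and $R_0=d_{h'}+b_0$. The intervals $[d_j-b_0,d_j+b_0]$ are disjoint and lie in $(0,R_0]$; the $j$th one will hold $F_j$. Choose an integer $\kappa$ with $\tau+\kappa\geq1$ on $J$, and a rational $\theta>0$ with $\theta|J|<1/p_*$. The list has three parts.
\begin{itemize}
\item[(a)] The expressions $R_0\Phi_i(R_0\tau)-R_0\Phi_j(-R_0\tau)$ for all ordered pairs $i\neq j$.
\item[(b)] The expressions of $\Sigma$ and (\ref{per}), with the $i$th term $\varepsilon pF_j(p\tau+b)$ replaced by $s_i'\Phi_i(s_i(\tau))$, where $s_i(\tau)=\varepsilon(d_j+p\tau+b)$.
\item[(c)] The expression $g-(\tau+\kappa)\frac\theta m\Phi_1\left(d_0+\frac{\theta\tau}m\right)$.
\end{itemize}
These have the form (\ref{web}), with $w=-1$ in (a) and (b), $w=\tau+\kappa$ in (c), and $s_i=0$ for missing terms. Let $R$ be an integer which bounds all $|s_i|$ on $J$ for $m\geq1$.

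(i) Put $\delta^2=\sum_D\|D\|_2^2$. The six expressions (a) link the six functions $s\mapsto\Phi_i(\pm s)$ in a single cycle. Hence each of these functions is within $O(\delta)$ of $\Phi_1$ in $L^2[0,R_0]$. In (b) we may therefore replace every term by $\varepsilon p\,\Phi_1(d_j+p\tau+b)$, with an error $O(\delta)$ in $L^2[0,1]$.

Let $F_j$ be the $1$-periodic function equal to $\Phi_1(d_j+\cdot)$ on $[0,1)$. The expressions coming from (\ref{per}) show that $\Phi_1(d_j+\cdot)-F_j$ is $O(\delta)$ in $L^2[0,p_*+1]$. Thus all expressions of $\Sigma$, evaluated at these $F_j$, are $O(\delta)$ in $L^2[0,1]$, and so are $G_q$ and $H_p$. Lemma \ref{machine} gives $\|F_0\|_2=O(m\delta)$. Since $\theta/m<1$, expression (c) now gives
$$
\|g\|\leq\delta+(1+\kappa)\sqrt{\theta/m}\,\|F_0\|_2=O(\sqrt m\,\delta).
$$

(ii) Apply Lemma \ref{machine} to the function on $\theta J$ defined by $\psi(\theta\tau)=\frac{m}{\theta(\tau+\kappa)}$, and extend the resulting solution to $\Sigma$. Let $\Phi$ be an even continuous function on $\mathbb R$ with $\Phi(d_j+s)=F_j(s)$ for all $j$ and $|s|\leq b_0$. Then (a), (b) and (c) vanish on $J$.

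\hfill\qed

{\it Proof of Theorem \ref{family}:}
Assume first that $f$ is admissible. For self-adjoint operators $a_1,\dots,a_4$, let $\mathcal L$ be the following list of pairs $(M,E)$:
\begin{align}
M(\tau)&=I+R(2\tau-1)a_i,&E(\tau)&=a_j&&(i,j\in\{1,2,3\},\ i\neq j),\label{I}\\
M(\tau)&=I+\sum_{i=1}^3s_i(\tau)a_i,&E(\tau)&=w(\tau)a_4&&(\text{one for each $D$ in Lemma \ref{three}}).\label{II}
\end{align}
We also use the pair $M_0=I$, $E_0=\tau a_4$, for which (\ref{res}) is the constant $a_4v$. Fix a rational $\gamma>0$ with the following property: for each of these pairs, each $\tau\in J$ and each $m\geq1$, the absolute values of the coefficients of $a_1,\dots,a_4$ in $M(\tau)$ and $E(\tau)$ add up to at most $1/(2\gamma)$. In particular $\gamma R\leq1/2$, and Lemma \ref{gap} applies whenever all $\|a_i\|\leq\gamma$. Our inequality is
\begin{equation}\label{key}
\Gamma(M_0,E_0)\leq\Lambda m\sum_{(M,E)\in\mathcal L}\Gamma(M,E),
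\end{equation}
where the positive integer $\Lambda$, independent of $m$, is chosen below.

To bring it to the form (\ref{fam}), put
$$
U=A_1+\dots+A_5,\qquad a_i=\gamma U^{-1/2}(A_i-A_5)U^{-1/2}\quad(1\leq i\leq4).
$$
Then $\|a_i\|\leq\gamma$. We have $P_f(W^*XW|W^*YW)=W^*P_f(X|Y)W$ for invertible $W$. So multiplication of (\ref{key}) by $U^{1/2}$ on the left and right turns each argument $I+\sum c_ia_i$ into
\begin{equation}\label{arg}
U+\gamma\sum_{i=1}^4c_i(A_i-A_5).
\end{equation}
The coefficients of $A_1,\dots,A_5$ in (\ref{arg}) are at least $1/2$, add up to $5$, and have the form $\alpha+\beta/m$. For $(M_0,E_0)$ they do not depend on $m$. By homogeneity we move the factors $2$ and $\Lambda m$ into the arguments and clear the fixed denominators. The result has the form (\ref{fam}).

(i) Let $k\notin K$, let all $\|a_i\|\leq\gamma$, and fix a vector $v$. Put $\delta^2=\sum_{\mathcal L}\|e\|_2^2$, with $e$ as in (\ref{res}), and put
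$$
y_i(s)\equiv(I+sa_i)^{-1}a_iv\qquad(i=1,2,3).
$$
For the pairs (\ref{I}) we have $e(\tau)=-2Ra_jy_i(R(2\tau-1))$. Hence
\begin{equation}\label{orth}
\|a_jy_i\|_{L^2[-R,R]}=O(\delta)\qquad(i,j\in\{1,2,3\},\ i\neq j).
\end{equation}
For a pair (\ref{II}), put $u(\tau)=\sum_{i=1}^3s_i'y_i(s_i(\tau))$. From $(I+sa_i)y_i(s)=a_iv$ we get
\begin{equation}\label{split}
M(\tau)u(\tau)-M'v=\sum_{\substack{1\leq i,j\leq3\\ i\neq j}}s_i'\,s_j(\tau)\,a_jy_i(s_i(\tau)).
\end{equation}
By a change of variable, each summand has $L^2[0,1]$ norm at most $R|s_i'|^{1/2}\|a_jy_i\|_{L^2[-R,R]}$. Since $|s_i'|\leq2R$ and $\|M^{-1}\|\leq2$, (\ref{orth}) gives $\|u-M^{-1}M'v\|_2=O(\delta)$.

Now take $g=a_4v$ and $\Phi_i=a_4y_i$. The expression (\ref{web}) belonging to this pair is
$$
D=E'v-Eu=e-E\left(u-M^{-1}M'v\right),
$$
so $\|D\|_2=O(\delta)$. By Lemma \ref{three} there is a positive integer $C_1$, independent of $k\notin K$, with
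\begin{equation}\label{good}
\|a_4v\|^2\leq C_1m\sum_{\mathcal L}\|e\|_2^2.
\end{equation}
Choose $\Lambda\geq16C_1\nu(J)/c_0$. By Lemma \ref{gap}, for any $m$, a failure of (\ref{key}) at a vector $v$ implies
\begin{equation}\label{bad}
\|a_4v\|^2>4C_1m\sum_{\mathcal L}\|e\|_2^2.
\end{equation}
For $k\notin K$ this contradicts (\ref{good}), which proves (i).

(ii) Let $k\in K$, and take $\Phi$ from Lemma \ref{three}. Let $0<\alpha_0<\gamma$ and $\epsilon>0$. The functions $s\mapsto\alpha/(1+s\alpha)$ with $0<\alpha<\alpha_0$ span a dense subspace of $C[-R,R]$. Indeed, expansion in powers of $\alpha$ shows that a measure annihilating them has all moments zero. So there is a real function
$$
\Psi(s)=\sum_{l=1}^L\frac{c_l\alpha_l}{1+s\alpha_l},\qquad|\alpha_l|<\alpha_0,
$$
with $|\Psi-\Phi|\leq\epsilon$ on $[-R,R]$. For later use we adjoin the numbers $-\alpha_l$ with coefficient zero, so that $\sum_l\alpha_l=0$.

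On $\mathbb R^L\oplus\mathbb R^L\oplus\mathbb R^L\oplus\mathbb R\oplus\mathbb R$, let $a_i$ $(i=1,2,3)$ be $\operatorname{diag}(\alpha_1,\dots,\alpha_L)$ on the $i$th summand and zero elsewhere. With ${\bf1}=(1,\dots,1)$ and ${\bf c}=(c_1,\dots,c_L)$, put
$$
v=({\bf1},{\bf1},{\bf1},1,0),\qquad\xi=\Big({\bf c},{\bf c},{\bf c},1-3\sum_lc_l,0\Big),\qquad\zeta=(0,0,0,0,1).
$$
Let $a_4=\eta(\zeta\xi^T+\xi\zeta^T)$, where $\eta>0$ is so small that $\|a_4\|\leq\alpha_0$. Then
$$
a_4v=\eta\zeta,\qquad a_4y_i(s)=\eta\Psi(s)\zeta,\qquad a_jy_i(s)=0\quad(i,j\in\{1,2,3\},\ i\neq j).
$$
Thus $e=0$ for the pairs (\ref{I}), and the right side of (\ref{split}) vanishes. For a pair (\ref{II}) it follows that $e=\eta D\zeta$, where $D$ is evaluated at $g=1$ and $\Phi_i=\Psi$. Hence $\|e(\tau)\|=O(\eta\epsilon)$ uniformly on $J$. By Lemma \ref{gap}, the quadratic form of the right side of (\ref{key}) at $v$ is $O(m\eta^2\epsilon^2)$, while that of the left side is at least $\nu(J)\eta^2$. So (\ref{key}) fails for small $\epsilon$.

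These $a_i$ arise from the matrices
\begin{equation}\label{model}
A_5=I-\frac1\gamma\sum_{i=1}^4a_i,\qquad A_i=A_5+\frac5\gamma a_i\quad(1\leq i\leq4),
\end{equation}
for which $U=5I$. They are within $9\alpha_0/\gamma$ of $I$, and $\alpha_0$ may be arbitrarily small. This proves (ii).

It remains to treat $\ln_r$ for non-integer $r\notin(0,1)$. By the definition of $\Gamma$, the inequality just constructed is {\it balanced}: its arguments satisfy $\sum\varepsilon_jX_j=\sum\varepsilon_jY_j=0$. For $r>1$ put $n=\lfloor r\rfloor$ and
$$
f(x)=\sum_{l=0}^n(-1)^{n-l}\binom nl\ln_r(x+l)=c_r\int_{[0,1]^n}(x+u_1+\dots+u_n)^{r-n}\,du,
$$
where $c_r=\prod_{l=1}^{n-1}(r-l)>0$. This $f$ is admissible by (\ref{dens}), and
$$
P_f(X|Y)=\sum_{l=0}^n(-1)^{n-l}\binom nlT_r(X|Y+lX).
$$
So the family for $f$ is a balanced family of the required form for $T_r$. For $r<0$, the identity $X\natural_{1-r}Y=Y\natural_rX$ gives
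$$
(1-r)T_{1-r}(X|Y)=rT_r(Y|X)+Y-X.
$$
The linear terms cancel in the balanced family for $T_{1-r}$. Exchanging the two arguments and reversing all signs therefore gives a family for $T_r$.

\hfill\qed

{\it Proof of Theorem \ref{main}:}
If $r=0$ or $r\notin\mathbb Z$, apply Theorem \ref{family} to a set $K$ which is not recursive.

Let $r$ be a nonzero integer. Then $X\natural_rY$ is the word $Y(X^{-1}Y)^{r-1}$ if $r>0$, and $X(Y^{-1}X)^{-r}$ if $r<0$. Suppose that (\ref{lin}) fails at a vector $v$. Let $\mathcal H_0$ be spanned by $v$ and its images under all final segments of the $N$ words $X_j\natural_rY_j$. Then $\dim\mathcal H_0\leq1+N(2|r|+1)$. If $u$ and $X^{\pm1}u$ lie in $\mathcal H_0$, the compression $X_0$ of $X$ to $\mathcal H_0$ satisfies $X_0^{\pm1}u=X^{\pm1}u$. So (\ref{lin}) also fails at $v$ for the compressions of the $A_i$. Validity is thus a first order statement about matrices of a known size, and Tarski's decision procedure for the real field \cite{Tarski} applies.

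\hfill\qed

\begin{Rem}
In the undecidable cases, the valid inequalities do not form a recursively enumerable set, because the complement of a non-recursive $K$ is not recursively enumerable. So no sound system of effectively listed axioms and rules proves all of them. For rational $r\neq0$, the same problem for commuting operators is decidable by Tarski's theorem. We do not know whether Theorem \ref{main} holds for $n=3$ or $n=4$.
\end{Rem}

We next show that testing on matrices of a prescribed size cannot suffice. This needs an argument, since Tarski's theorem does not cover the logarithm.

\begin{Cor}\label{size}
Let $f$ be as in Theorem \ref{family}, and let $K$ be recursively enumerable but not recursive. For $k\in K$, let $d(k)$ be the least size of matrices which violate the inequality constructed above with $m=2^k$. Then no computable function of $k$ bounds $d(k)$ on $K$. In particular, for every $d$, some linear inequality for $P_f$ in five operators holds for all matrices of size at most $d$ but is not valid.
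\end{Cor}
{\it Proof:}
It suffices to treat admissible $f$. Let $a_1,\dots,a_4$ be Hermitian $d\times d$ matrices of norm at most $\gamma$, and consider $\chi(\tau)=\|e(\tau)\|^2$ for a pair in $\mathcal L$. The polynomial $\det M(\tau)$ has degree at most $d$ and lies in $[2^{-d},2^d]$ on $[0,1]$. Also $(\det M)^2\chi$ is a polynomial of degree at most $2d$. Markov's inequality states that $\|P'\|_\infty\leq2(\deg P)^2\|P\|_\infty$ for polynomials on $[0,1]$. With the quotient rule it gives
$$
\|\chi'\|_\infty\leq\beta\|\chi\|_\infty,\qquad\beta=12d^2\,64^d.
$$
As $\chi\geq0$, it follows that $\int_0^1\chi\geq\|\chi\|_\infty/(4\beta)$. So for $L=8\beta^2$ the Riemann sum $\frac1L\sum_{l=1}^L\chi(l/L)$ differs from $\int_0^1\chi$ by at most $\frac12\int_0^1\chi$.

Consider the statement that
$$
\|a_4v\|^2\leq\frac{2C_1m}{L}\sum_{\mathcal L}\sum_{l=1}^L\|e(l/L)\|^2
$$
for all such matrices and all $v$. Given $k$ and $d$, Tarski's procedure decides it. It is true for $k\notin K$ by (\ref{good}). It is false for $k\in K$ and $d\geq d(k)$ by (\ref{bad}), after padding the $a_i$ and $v$ with zeros. A computable bound for $d(k)$ would therefore make $K$ recursive.

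\hfill\qed

The undecidability persists if we take traces and allow only states.

\begin{Cor}
No algorithm decides, given integers $c_j$ and rational convex combinations $\sigma_j,\sigma_j'$ of $\rho_1,\dots,\rho_5$, whether
$$
\sum_jc_jD_{BS}(\sigma_j\|\sigma_j')\geq0
$$
holds for all invertible density matrices $\rho_1,\dots,\rho_5$ of all sizes.
\end{Cor}
{\it Proof:}
Take the trace of (\ref{fam}) for $f=\log$. By (\ref{arg}), the two arguments of each term have the same sum of coefficients. So the result has the stated form, and it holds if $k\notin K$.

Let $k\in K$, and let $Z$ be the left side of (\ref{fam}) at the matrices (\ref{model}). Then $\Tr WZ<0$ for $W=vv^T+\epsilon'I$ with small $\epsilon'>0$. In that example $\Tr a_i=\langle a_iv,v\rangle=0$ for $1\leq i\leq4$, so $\Tr WA_i=\Tr W$ for all $i$. Hence $\rho_i=W^{1/2}A_iW^{1/2}/\Tr W$ are density matrices, and at them the left side of (\ref{fam}) has trace $\Tr WZ/\Tr W<0$.

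\hfill\qed

If means may be nested, we obtain the exact number of operators at which undecidability begins.

\begin{Cor}
Consider inequalities between two expressions formed from $n$ invertible positive operators by the operations $+$ and $\sharp$. Their validity is decidable for $n\leq2$. It is undecidable for $n\geq3$, even if $\sharp$ is nested to depth at most two.
\end{Cor}
{\it Proof:}
An expression in $A$ and $B$ equals $P_g(A|B)$, where $g(x)$ is the same expression evaluated at the scalars $1$ and $x$. So Tarski's theorem settles $n\leq2$.

For $n=3$ we take $f(x)=\sqrt x$ in (\ref{fam}) and substitute
$$
A_l=q_l\,\big(A\sharp(B+lC)\big),\qquad l=1,\dots,5,
$$
with positive rationals $q_l$ chosen as follows. The matrix $\big(\frac{jl}{j+l}\big)_{j,l=1}^5$ is invertible, being a rescaled Cauchy matrix. Take $q_l^{-2}$ sufficiently close to $\sum_j\frac{jl}{j+l}$. Then, for Hermitian matrices $Z_1,\dots,Z_5$ in a fixed norm neighbourhood of $I$, on any finite dimensional space $\mathcal H$, the equations
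$$
\sum_{j=1}^5\frac{jl}{j+l}R_j=q_l^{-2}Z_l^2,\qquad l=1,\dots,5,
$$
have positive definite solutions $R_j$. After the denominators are cleared, the substitution gives an inequality of the required kind, which is valid if $k\notin K$.

If $k\in K$, take a counterexample $Z_1,\dots,Z_5$ to (\ref{fam}) in that neighbourhood. On $\mathcal H\oplus\mathcal H^5$, with vectors $(\xi,\eta_1,\dots,\eta_5)$, define $A,B,C\geq0$ by the quadratic forms
$$
\|\xi\|^2,\qquad\sum_jj\langle R_j\eta_j,\eta_j\rangle,\qquad\sum_j\langle R_j(\xi-\eta_j),\xi-\eta_j\rangle.
$$
Then $B+lC$ is positive definite. Minimizing over the $\eta_j$ shows that its Schur complement on $\mathcal H$ is $q_l^{-2}Z_l^2$. The triangular congruence which makes $B+lC$ block diagonal fixes every matrix of the form $X\oplus0$. Hence $q_l(A\sharp(B+lC))=Z_l\oplus0$, and the inequality fails at $A,B,C$. Since $\sharp$ is continuous along decreasing sequences \cite{KA}, it also fails at $A+\epsilon I$, $B+\epsilon I$, $C+\epsilon I$ for small $\epsilon>0$.

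\hfill\qed

Finally we show that sums in the arguments are essential. The next theorem applies to real linear combinations of the operators $A_i$, their pairwise Kubo--Ando means, and the entropies $T_r(A_i|A_j)$ with $-1<r<2$, in either order of the arguments.

\begin{The}\label{pair}
Let $n\geq2$. For $1\leq i<j\leq n$, let $f_{ij}$ be a continuous real function on $(0,\infty)$ which is $o(x^2)$ as $x\to\infty$ and $o(1/x)$ as $x\to0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum_{i<j}P_{f_{ij}}(A_i|A_j)\leq0$ for all invertible positive operators $A_1,\dots,A_n$.
\item[(ii)] There are real numbers $\alpha_{ij}$ $(i\neq j)$ with $\sum_{j\neq i}\alpha_{ij}=0$ for each $i$, such that $f_{ij}(x)\leq\alpha_{ij}+\alpha_{ji}x$ for all $x>0$ and $i<j$.
\end{itemize}
\end{The}
{\it Proof:}
If (ii) holds, we add the bounds $P_{f_{ij}}(A_i|A_j)\leq\alpha_{ij}A_i+\alpha_{ji}A_j$.

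Assume (i). Fix $x_1,\dots,x_n>0$. For each pair $e=\{i,j\}$ with $i<j$, let $\pi_e$ be a finitely supported probability measure on $(0,\infty)$ with mean $x_j/x_i$. We claim that
\begin{equation}\label{meas}
\sum_{i<j}x_i\int f_{ij}\,d\pi_{\{i,j\}}\leq0.
\end{equation}
Write $L^2(\pi_e)=\mathbb C1\oplus\mathcal H_e$. On this space, assign the operator $x_iI$ to the index $i$, and multiplication by $s\mapsto x_is$ to the index $j$. After completing the square, their quadratic forms are
$$
x_l|z+\langle\xi,b_{l,e}\rangle|^2+\langle C_{l,e}\xi,\xi\rangle\qquad(l\in e,\ z\in\mathbb C,\ \xi\in\mathcal H_e),
$$
with $C_{l,e}>0$. For $l\notin e$ put $b_{l,e}=0$ and $C_{l,e}=LI$, where $L\geq1$. Let $b_l=\bigoplus_eb_{l,e}$ and $C_l=\bigoplus_eC_{l,e}$. Define $A_l>0$ on $\mathbb C\oplus\bigoplus_e\mathcal H_e$ by the form $x_l|z+\langle\xi,b_l\rangle|^2+\langle C_l\xi,\xi\rangle$, and put $v=(1,0)$. By the spectral theorem there are probability measures $\pi_e^L$ with
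$$
\langle P_g(A_i|A_j)v,v\rangle=x_i\int g\,d\pi_e^L\qquad\text{for all }g.
$$

For $t>0$, the variational formula for the parallel sum \cite{AT} gives
\begin{align*}
x_i\int\frac{ts}{t+s}\,d\pi_e^L(s)&=\min_u\left\{t\langle A_iu,u\rangle+\langle A_j(v-u),v-u\rangle\right\}\\
&=\left\{\frac1{tx_i}+\frac1{x_j}+\left\langle(tC_i+C_j)^{-1}(b_j-b_i),b_j-b_i\right\rangle\right\}^{-1}.
\end{align*}
On each block other than $\mathcal H_e$, at least one of $C_i$ and $C_j$ equals $LI$. So these blocks drop out as $L\to\infty$, and the same formula on $L^2(\pi_e)$ identifies the limit as $x_i\int\frac{ts}{t+s}d\pi_e(s)$. Moreover,
$$
x_i\int\left(s^2+s^{-1}\right)d\pi_e^L(s)=\langle A_i^{-1}A_jv,A_jv\rangle+\langle A_j^{-1}A_iv,A_iv\rangle
$$
stays bounded, since $A_lv$ does not depend on $L$ and $A_l$ increases with $L$. Thus the measures $\pi_e^L$ are tight. They converge weakly to $\pi_e$ by uniqueness of the Stieltjes transform, and the growth condition makes $f_{ij}$ uniformly integrable. Evaluating (i) at $v$ and letting $L\to\infty$ proves (\ref{meas}).

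The measures $\pi_e$ can be chosen independently. So (\ref{meas}) shows that the concave envelopes $\bar f_{ij}$ of the $f_{ij}$ are finite, and that $\sum_{i<j}x_i\bar f_{ij}(x_j/x_i)\leq0$. Define convex functions on $\mathbb R^n$ by $h_{ij}(x)=-x_i\bar f_{ij}(x_j/x_i)$ if $x_i,x_j>0$, and $h_{ij}(x)=+\infty$ otherwise. They are positively homogeneous, their sum has infimum $0$, and their domains are open and have a common point. For such domains, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained \cite[Theorem 16.4]{Rock}. Applying this at $0$ and using homogeneity, we get linear functionals $\ell_{ij}\leq h_{ij}$ with $\sum\ell_{ij}=0$. The coordinates other than $x_i,x_j$ are unrestricted in $h_{ij}$, so $\ell_{ij}(x)=-\alpha_{ij}x_i-\alpha_{ji}x_j$ for some real $\alpha_{ij},\alpha_{ji}$. These numbers satisfy (ii).

\hfill\qed

\begin{Rem}
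Condition (ii) is stronger than validity for commuting operators. Put $\Delta(A,B)=A+B-2A\sharp B$. Scalars satisfy $\Delta(A_1,A_3)\leq c\,\Delta(A_1,A_2)+c\,\Delta(A_2,A_3)$ with $c=2$, but no constant $c$ works for operators. Indeed, (ii) would force $\alpha_{13},\alpha_{31}\geq1$, $\alpha_{12}+\alpha_{21}\geq0$ and $\alpha_{23}+\alpha_{32}\geq0$, whereas these six numbers must add up to zero.
\end{Rem}

\end{document}
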